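# Telling Variance Contamination from Mean Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sparse change in variance can be detected in a Gaussian sample, a fraction of which may also carry arbitrary shifts in mean. We find the detection boundary in each of the three regimes that Arias-Castro and Huang studied in the absence of such shifts. When the contaminating variance is fixed, the boundary is an extremal subharmonic function of a complex variance, restricted to the real axis. It can be written in terms of exit probabilities of planar Brownian motion, it has a symmetry that exchanges inflation and deflation, and it is attained by a quadratic test in Hermite functions.

## 1 Introduction

Rare effects in a normal sample have been modeled as shifts in mean by Ingster [11] and Donoho and Jin [8], and as changes in variance by Arias-Castro and Huang [1]. In both cases the null distribution is standard normal, so a rejection does not say which kind of effect is present. We ask when a change in variance can be established if shifts in mean are allowed as a competing explanation. There are two obstacles. An inflated variance can be imitated by random shifts, and a deflated variance can be concealed by them.

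Let $\phi_s$ be the density of $\mathcal N(0,s)$ and let $\phi=\phi_1$. Let $\mathcal G(\eta)$ be the set of distributions $G$ on $\mathbb R$ with $G(\{0\})\ge1-\eta$. We observe $X_1,\dots,X_n$ iid with density
$$f_{G,\varepsilon}=(1-\varepsilon)\,G*\phi+\varepsilon\,\phi_{\sigma^2},\qquad G\in\mathcal G(\eta)\text{ unknown},$$
and we test
$$\mathcal H_0:\varepsilon=0\quad\text{versus}\quad\mathcal H_1:\varepsilon=n^{-\beta},\qquad\text{with }\eta=n^{-\alpha}.\tag{1}$$
Here $\beta\in(0,1)$ and $\alpha\in[0,1]$ are fixed. The model of [1] is the case $G=\delta_0$. When $\alpha=0$, the distribution $G$ is unrestricted.

The risk of a test is the sum of its two error probabilities, each maximized over $G$. A test is *asymptotically powerful* if its risk tends to 0, and *asymptotically powerless* if its risk is at least $1-o(1)$.

The general theories of sparse mixture detection [2, 4, 13] concern a known null distribution and do not cover (1). Arbitrary sparse shifts appear as a nuisance in work on estimating the null distribution and the proportion of effects [3, 5, 12, 14, 20], where the main tool is the empirical characteristic function. For (1), the usual analysis of that function at a well-chosen frequency turns out to miss the boundary by a power of $n$ when $0<\alpha<1/2$ and $\sigma<1$ is fixed.

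To state the boundary, let the variance $s$ be complex, and set
$$\mathbb H=\{\operatorname{Re}s>0\},\qquad D=\{|s-1|<1\},\qquad R=\{\operatorname{Re}s>1\}.$$
Call a subharmonic function $w$ on $\mathbb H$ *admissible* if
$$w\le\tfrac{1+\alpha}2\ \text{ on }\mathbb H,\qquad w\le\tfrac12\ \text{ on }D,\qquad w\le\alpha\ \text{ on }R.\tag{2}$$
Let $W_\alpha$ be the supremum of the admissible functions. We obtain the following boundaries. In each case, all tests are asymptotically powerless when $\beta$ is above the boundary, and an explicit test is asymptotically powerful when $\beta$ is below it.

(a) *Near zero* ($\sigma=n^{-\gamma}$, $\gamma>0$). The boundary is $\beta=(1+\gamma)/2$, as in [1], for every $\alpha$.

(b) *Near one* ($|\sigma-1|=n^{-\gamma}$, $\gamma>0$). The boundary is $\beta=\min(\alpha,1/2)-\gamma$.

(c) *Away from zero and one* ($\sigma\ne1$ fixed). The boundary is $\beta=W_\alpha(\sigma^2)$.

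Part (c) is the main result. We have $W_{1/2}\equiv1/2$, and Section 4 gives the remaining values.

| | $\sigma<1$ | $1<\sigma\le\sqrt2$ | $\sigma>\sqrt2$ |
|---|---|---|---|
| $\alpha<\frac12$ | $\alpha+(\frac12-\alpha)B_\Lambda(1-\sigma^2)$ | $\alpha$ | $\alpha$ |
| $\alpha>\frac12$ | $\frac12$ | $\frac12$ | $\frac12+(\alpha-\frac12)B_\Lambda(1-2/\sigma^2)$ |

Here $\Lambda=\max(\alpha,1-\alpha)/|2\alpha-1|$, and $B_\Lambda$ is given by the exit probability formula (10). As $\Lambda$ goes from 1 to infinity, $B_\Lambda(\tau)$ increases strictly from $\tau$ to $\frac4\pi\arctan\tau$. In particular,
$$W_1(\sigma^2)=\max\big(\tfrac12,\,1-\sigma^{-2}\big),\qquad W_0(\sigma^2)=\tfrac12(1-\sigma^2)_+ .$$
The first is the boundary of [1, 2], and the second is the boundary under unrestricted shifts. They are exchanged by the symmetry
$$W_\alpha(s)=W_{1-\alpha}(2/s)+\alpha-\tfrac12.\tag{3}$$

We use two tests, neither of which requires knowing $(\varepsilon,\sigma)$.

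- The *band-pass test* scans averages of the empirical characteristic function over dyadic bands. It handles (a).
- The *Hermite test* is a smooth test in the sense of Neyman [15], with a covariance matrix enlarged to account for the shifts. It handles (b) and (c).

For $\sigma<1$, the boundaries are also attained without knowing $\eta$, by tests that are valid under every location mixture $G*\phi$.

The lower bounds use the duality between two-point testing and linear statistics, which goes back to Donoho and Liu [9]. Combining this duality with the maximum principle is an idea we take from Polyanskiy, Suresh and Wu [17] and Polyanskiy and Wu [18]. For the upper bound we pass from subharmonic to holomorphic functions by the method of Demailly [7].

Throughout, constants $c,C>0$ may depend on the fixed parameters, but not on $n$ or $G$.

## 2 The likelihood ratio test

We bound the risk from below by finding one null and one alternative distribution that their likelihood ratio test cannot separate. We use three standard facts. In the first two, the functions are subharmonic and locally uniformly bounded above.

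- **(P1)** The upper semicontinuous regularization of the supremum of a family, or of the limit superior of a sequence, is subharmonic or identically $-\infty$ [19, Section 3.4].
- **(P2)** If $\limsup w_n\le b$ pointwise on an open set, then $w_n\le b+o(1)$ uniformly on its compact subsets. This is Hartogs' lemma [10, Theorem 1.6.13].
- **(P3)** The value of a subharmonic function at a point equals its limit superior along any segment ending at that point [19, Theorem 3.8.3].

The map $\zeta=(s-1)/(s+1)$ sends $\mathbb H$, $D$ and $R$ to the open discs $\mathbb U$, $D'$ and $R'$ with diameters $(-1,1)$, $(-1,\frac13)$ and $(0,1)$. All three contain $\frac16$. We write $V(\zeta)=W_\alpha(s)$.

**Lemma 1.** *The function $W_\alpha$ is admissible and continuous, and $W_\alpha\ge W_\alpha(1)=\min(\alpha,\frac12)$.*

*Proof.* The sets in (2) are open, so by (P1) the regularization of $W_\alpha$ is admissible. It therefore equals $W_\alpha$. The constant $\min(\alpha,\frac12)$ is admissible, so $W_\alpha$ is at least this constant, with equality on $D\cap R$. Since 1 is in the closure of $D\cap R$, only lower semicontinuity remains to be shown.

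For $a\in D'\cap R'$ and $0<\rho<1$, the map $A_{a,\rho}(\zeta)=a+\rho(\zeta-a)$ sends each of the three discs into a compact subset of itself. By maximality, $V\circ A_{a,\rho}\le V$. Fix $\zeta_0$ and $\delta>0$. By (P3), there is $\rho$ such that $\zeta_1=A_{1/6,\rho}(\zeta_0)$ satisfies $V(\zeta_1)>V(\zeta_0)-\delta$. For every $\zeta$ near $\zeta_0$, there is $a$ near $\frac16$ with $A_{a,\rho}(\zeta)=\zeta_1$. Hence $V(\zeta)\ge V(\zeta_1)>V(\zeta_0)-\delta$. ∎

Let $\bar G$ be the standard Cauchy distribution and $\bar f=\bar G*\phi$, so that $\bar f(x)\ge c/(1+x^2)$. Put $f_*=\phi+\eta\bar f$. Let $\mathcal B_n$ be the set of real functions $h$ such that
$$\int h\phi=0,\qquad\int h^2f_*\le n,\qquad\|h*\phi\|_\infty\le1/\eta .$$

**Lemma 2.** *If $\Delta_n:=\varepsilon\sup_{h\in\mathcal B_n}|\int h\phi_{\sigma^2}|$ tends to 0, then all tests are asymptotically powerless.*

*Proof.* Let $\Delta=\Delta_n+1/n$. We claim that
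$$\varepsilon(\phi_{\sigma^2}-\phi)=\nu*\phi-\nu(\mathbb R)\phi+r\tag{4}$$
for some finitely supported signed measure $\nu$ with total variation $\|\nu\|\le\Delta\eta$, and some $r$ with $\int r^2/f_*\le9\Delta^2/n$.

The possible right-hand sides form a convex subset of $L^2(1/f_*)$ with nonempty interior. If the claim fails, the separation theorem gives a nonzero $h\in L^2(f_*)$ with
$$\varepsilon\int h(\phi_{\sigma^2}-\phi)\ge\Delta\eta\sup_\mu|h*\phi(\mu)-h*\phi(0)|+3\Delta n^{-1/2}\|h\|_{L^2(f_*)}>0 .$$
Let $h_0=h-\int h\phi$. Then $h_0\ne0$ and $\|h_0\|_{L^2(f_*)}\le3\|h\|_{L^2(f_*)}$, so that
$$\varepsilon\int h_0\phi_{\sigma^2}\ge\Delta\Big(\eta\|h_0*\phi\|_\infty+n^{-1/2}\|h_0\|_{L^2(f_*)}\Big).$$
Dividing $h_0$ by the quantity in parentheses gives an element of $\mathcal B_n$, and hence $\Delta_n\ge\Delta$. This contradiction proves the claim.

Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition, and define
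$$G_0=\delta_0+\tfrac\eta4(\bar G-\delta_0)+\nu_+-\|\nu_+\|\delta_0,\qquad G_1=\delta_0+\frac{\frac\eta4(\bar G-\delta_0)+\nu_--\|\nu_-\|\delta_0}{1-\varepsilon}.$$
Once $\Delta\le\frac14$ and $\varepsilon\le\frac12$, both belong to $\mathcal G(\eta)$, and $f_{G_0,0}\ge f_*/4$. By (4), $f_{G_1,\varepsilon}-f_{G_0,0}=r$. The likelihood ratio $L$ of the sample for this pair thus satisfies
$$\mathbb E_0[L^2]\le(1+36\Delta^2/n)^n\to1 .$$
Every test has risk at least $1-\frac12(\mathbb E_0[L^2]-1)^{1/2}$, which completes the proof. ∎

For $s\in\mathbb H$, define $\phi_s(x)=(2\pi s)^{-1/2}e^{-x^2/2s}$ with the principal square root. The next lemma explains the three constraints in (2).

**Lemma 3.** *Let $h_n\in\mathcal B_n$ and $g_n(s)=\int h_n\phi_s$. The functions $w_n=\log|g_n|/\log n$ are locally uniformly bounded above on $\mathbb H$, and $\limsup w_n\le W_\alpha$.*

*Proof.* Each $g_n$ is holomorphic on $\mathbb H$. The Cauchy–Schwarz inequality gives
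$$|g_n(s)|^2\le\frac n\eta\int\frac{|\phi_s|^2}{\bar f}\quad(s\in\mathbb H),\qquad |g_n(s)|^2\le n\int\frac{|\phi_s|^2}\phi=\frac n{\sqrt{1-|s-1|^2}}\quad(s\in D).$$
For $s\in R$ we have $\phi_s=\phi*\phi_{s-1}$, so that
$$|g_n(s)|=\Big|\int(h_n*\phi)\,\phi_{s-1}\Big|\le\frac1\eta\int|\phi_{s-1}| .$$
The integrals in these three bounds do not depend on $n$, and each is locally bounded on the set concerned. This gives the first assertion. It also shows, by (P1), that the regularization of $\limsup w_n$ is admissible or identically $-\infty$. ∎

In the rest of this section, $h_n\in\mathcal B_n$ is chosen so that $\Delta_n\le2\varepsilon|g_n(\sigma^2)|$.

### 2.1 Near zero

Let $\sigma=n^{-\gamma}$. By [1, Theorem 1], all tests are asymptotically powerless when $\gamma<2\beta-1$, even if $G=\delta_0$ is known. The same is then true for (1).

### 2.2 Near one

**Theorem 1.** *In problem (1) with $|\sigma-1|=n^{-\gamma}$, all tests are asymptotically powerless when $\beta+\gamma>\min(\alpha,\frac12)$.*

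*Proof.* Fix $\delta>0$ and let $b=\min(\alpha,\frac12)$. By Lemma 1, $W_\alpha\le b+\delta$ on some disc $|s-1|<2r$. By Lemma 3 and (P2), eventually $|g_n|\le n^{b+2\delta}$ on $|s-1|\le r$. Since $g_n(1)=0$, the Schwarz lemma gives $|g_n(\sigma^2)|\le n^{b+2\delta}|\sigma^2-1|/r$. Hence $\Delta_n\le Cn^{b+2\delta-\beta-\gamma}$. This tends to 0 if $\delta$ is small, and Lemma 2 applies. ∎

### 2.3 Away from zero and one

**Theorem 2.** *In problem (1) with $\sigma$ fixed, all tests are asymptotically powerless when $\beta>W_\alpha(\sigma^2)$.*

*Proof.* By Lemma 3, $\Delta_n\le n^{W_\alpha(\sigma^2)-\beta+o(1)}\to0$, and Lemma 2 applies. ∎

## 3 Other tests

We now show that these bounds are attained. We write $\bar h=\frac1n\sum_ih(X_i)$, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R,dx)$.

### 3.1 The band-pass test

Let $h_\omega(x)=\int_1^2\cos(\omega tx)\,dt$. The band-pass test rejects when $\sqrt{n\omega}\,\bar h_\omega>\log n$ for some power of two $\omega\in[\log n,n]$.

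**Proposition 1.** *In problem (1) with $\sigma=n^{-\gamma}$, the band-pass test is asymptotically powerful when $\gamma>2\beta-1$, even if $G$ is unrestricted.*

*Proof.* We have $|h_\omega|\le1$ and $|h_\omega*\phi|\le e^{-\omega^2/2}$. Plancherel's identity gives $\|h_\omega\|_2^2=\pi/\omega$. Since $G*\phi\le1$, it follows that $\mathbb E_0[n\omega\,\bar h_\omega^{\,2}]\le C$ for each $\omega$ in the scan. By Markov's inequality and a union bound, the Type I error is $O(1/\log n)$.

Under $\mathcal H_1$, let $\omega$ be the largest power of two not exceeding $\min(1/\sigma,n)$. Then $\int h_\omega\phi_{\sigma^2}\ge e^{-2}$, so that
$$\mathbb E_1\bar h_\omega\ge(e^{-2}-o(1))\,\varepsilon,\qquad\operatorname{Var}_1\bar h_\omega\le(\pi/\omega+\varepsilon)/n .$$
Both $n\varepsilon$ and $n\omega\varepsilon^2\asymp n^{1-2\beta+\min(\gamma,1)}$ grow like positive powers of $n$. Chebyshev's inequality concludes the proof. ∎

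### 3.2 The Hermite test

Let $\psi_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$ be the orthonormal Hermite functions. Integrating the generating function $\sum_kH_k(x)t^k/k!=e^{2xt-t^2}$ against $e^{-x^2/2}\phi_s(x)$ gives $(1+s)^{-1/2}e^{\zeta t^2}$, where $\zeta=(s-1)/(s+1)$. Hence
$$\int\psi_{2k}\,\phi_s=\frac{b_k\,\zeta^k}{\sqrt{1+s}},\qquad b_k=\frac{\sqrt{(2k)!}}{\pi^{1/4}\,2^k\,k!}\asymp(k+1)^{-1/4}.\tag{5}$$
Let $\mathcal V$ be the real span of $\psi_2,\psi_4,\dots,\psi_{2K}$, where $K=\lceil\log^2n\rceil$. By (5), $\int h\phi=0$ for all $h\in\mathcal V$. Define
$$\|h\|_\eta^2=\eta^2\|h*\phi\|_2^2+\frac1n\int h^2(\phi+\eta),\qquad T(\eta)=\max_{h\in\mathcal V\setminus\{0\}}\frac{(\bar h)^2}{\|h\|_\eta^2}.$$
Equivalently, $T(\eta)=v^\top M^{-1}v$, where $v=(\bar\psi_2,\dots,\bar\psi_{2K})$ and $M$ is the Gram matrix of these functions for the norm $\|\cdot\|_\eta$. The Hermite test rejects when $T(\eta)>\log^5n$.

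We control the effect of the shifts through $\kappa(G)=\int(1-e^{-\mu^2/4})\,G(d\mu)$, which is at most $\eta$ when $G\in\mathcal G(\eta)$.

**Lemma 4.** *Suppose that $1/n\le\eta\le2$ and $\kappa(G)\le\eta$. Then, for all $h\in\mathcal V$,*
$$\Big(\int h\,(G*\phi)\Big)^2+\frac1n\int h^2\,(G*\phi)\le C(\log n)^{5/2}\|h\|_\eta^2,\tag{6}$$
*with an absolute constant $C$. Consequently, under $G*\phi$, we have $\mathbb P(T(\eta)>\log^5n)\le C/\sqrt{\log n}$.*

*Proof.* Let $u=h*\phi$ and $\ell=2\sqrt{\log n}$. Note that $\int\min(1,\mu^2)\,dG\le5\kappa(G)\le5\eta$. Since $u$ is even and $u(0)=0$,
$$|u(\mu)|=\frac1{2\pi}\Big|\int(\cos\mu t-1)\,\hat u(t)\,dt\Big|\le\min(1,\mu^2)\int(1+t^2)|\hat u(t)|\,dt .$$
Split the last integral at $|t|=\ell$. Apply the Cauchy–Schwarz inequality to each part, using $\hat u(t)=\hat h(t)e^{-t^2/2}$ on the outer one. This gives
$$\Big|\int u\,dG\Big|\le C\eta\big(\ell^{5/2}\|u\|_2+n^{-1}\|h\|_2\big),$$
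which bounds the first term in (6).

Next, $G(|\mu|>1/\ell)\le5\ell^2\eta$. For $|\mu|\le1/\ell$, we have $\phi(x-\mu)\le e\phi(x)$ if $|x|\le\ell$, and $\phi(x-\mu)\le en^{-2}$ otherwise. Hence $G*\phi\le C(\phi+\eta\log n)$, which bounds the second term.

Finally, $T(\eta)=\sum_{j=1}^K(\bar h_j)^2$ for any basis $(h_j)$ of $\mathcal V$ that is orthonormal for $\|\cdot\|_\eta$. Thus $\mathbb E\,T(\eta)\le CK(\log n)^{5/2}$, and Markov's inequality applies. ∎

The next lemma is a converse to Lemma 3. It turns the extremal function $W_\alpha$ into a statistic.

**Lemma 5.** *Fix $\sigma\ne1$ and $\delta>0$, and let $\eta=n^{-\alpha}$. For all large $n$, there is $h\in\mathcal V$ with*
$$\|h\|_\eta\le C\log n,\qquad\Big|\int h\phi_{\sigma^2}\Big|\ge c\,n^{W_\alpha(\sigma^2)-\delta}.$$

*Proof.* Let $\zeta_0=(\sigma^2-1)/(\sigma^2+1)$, which is real and nonzero. For $E=\mathbb U,D',R'$, let $\lambda_E=\frac{1+\alpha}2,\frac12,\alpha$, respectively.

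*Step 1: a polynomial.* By Lemma 1, we may choose $A=A_{1/6,\rho}$ so that $V(A\zeta_0)>V(\zeta_0)-\delta$.

We use the one-point case of the Ohsawa–Takegoshi theorem [16], as in [7]. It states that for every bounded subharmonic $\varphi$ on $\mathbb U$ and every $z\in\mathbb U$, there is a holomorphic $F$ on $\mathbb U$ with $F(z)=e^{\varphi(z)}$ and $\int_{\mathbb U}|F|^2e^{-2\varphi}\le C$. The integral is with respect to area, and $C$ is absolute.

Let $F_k$ be this function for $\varphi=kV$ and $z=A\zeta_0$. The set $A(E)$ is at a positive distance from the complement of $E$, and $V\le\lambda_E$ on $E$. The mean value inequality therefore gives
$$|F_k\circ A|\le C_1e^{k\lambda_E}\quad\text{on }E,$$
with $C_1$ independent of $k$. Fix $k$ so large that $e^{kV(A\zeta_0)}/(2C_1)>e^{k(V(\zeta_0)-\delta)}$.

The function $F_k\circ A/(2C_1)$ is holomorphic in a neighborhood of $\overline{\mathbb U}$. A Taylor polynomial $q_0$ of sufficiently high degree thus satisfies $|q_0|\le e^{k\lambda_E}$ on each $E$, and $|q_0(\zeta_0)|\ge e^{k(V(\zeta_0)-\delta)}$. This polynomial does not depend on $n$. Set
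$$q(\zeta)=q_0(\zeta)\,\overline{q_0(\bar\zeta)},\qquad N=\Big\lfloor\frac{\log n}{2k}\Big\rfloor,\qquad Q(\zeta)=\zeta\,q(\zeta)^N .$$
Then $Q$ has real coefficients, no constant term, and degree $O(\log n)$. Each $E$ is symmetric about the real axis and $\lambda_E\ge0$, so
$$|Q|+|Q'|\le Cn^{\lambda_E}\log n\ \text{ on }E,\qquad|Q(\zeta_0)|\ge c\,n^{V(\zeta_0)-\delta}.\tag{7}$$

*Step 2: a statistic.* For an even function $v\in L^2(\mathbb R)$, define on $\mathbb U$
$$\mathcal Tv(\zeta)=\sqrt{1+s}\int v\phi_s=\sum_{j\ge0}b_j\langle v,\psi_{2j}\rangle\,\zeta^j ,$$
where the second equality is (5). Since $b_j^{-2}\le C(1+j^2)$, Parseval's identity on circles gives
$$\|v\|_2\le C\sup_{\mathbb U}\big(|\mathcal Tv|+|(\mathcal Tv)'|\big).\tag{8}$$
For large $n$, the degree of $Q$ is at most $K$, so there is $h\in\mathcal V$ with $\mathcal Th=Q$. The lower bound on $|\int h\phi_{\sigma^2}|$ follows from (7).

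We have $\phi*\phi_s=\phi_{s+1}$, and $e^{-x^2/4}\phi_s=\sqrt{s'/s}\,\phi_{s'}$ with $s'=2s/(2+s)$. These identities yield
$$\mathcal T(h*\phi)(\zeta)=\sqrt{\frac2{3-\zeta}}\;Q\Big(\frac{1+\zeta}{3-\zeta}\Big),\qquad\mathcal T\big(he^{-x^2/4}\big)(\zeta)=\frac2{\sqrt{5+\zeta}}\;Q\Big(\frac{3\zeta-1}{5+\zeta}\Big).$$
The two Möbius maps send $\mathbb U$ onto $R'$ and $D'$, respectively. They and the prefactors are holomorphic in a neighborhood of $\overline{\mathbb U}$. By (7) and (8),
$$\|h\|_2\le Cn^{(1+\alpha)/2}\log n,\qquad\|h*\phi\|_2\le Cn^\alpha\log n,\qquad\|he^{-x^2/4}\|_2\le Cn^{1/2}\log n .$$
Together these give $\|h\|_\eta\le C\log n$. ∎

**Proposition 2.** *In problem (1), the Hermite test is asymptotically powerful when $\sigma\ne1$ is fixed and $\beta<W_\alpha(\sigma^2)$, and when $|\sigma-1|=n^{-\gamma}$ and $\beta+\gamma<\min(\alpha,\frac12)$.*

*Proof.* Lemma 4 controls the Type I error. We show that under $\mathcal H_1$ there is $c>0$ such that $T(\eta)\ge n^c$ with probability tending to 1, uniformly in $G$.

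*Fixed $\sigma$.* Let $\theta=W_\alpha(\sigma^2)-\beta>0$, and take $h$ from Lemma 5 with $\delta=\theta/4$. By (6),
$$|\mathbb E_1\bar h|\ge cn^{3\theta/4}-n^{o(1)},\qquad\operatorname{Var}_1\bar h\le n^{o(1)}+\frac\varepsilon n\int h^2\phi_{\sigma^2}.$$
If $\sigma<1$, then $\phi_{\sigma^2}\le\phi/\sigma$, so the variance is at most $n^{o(1)}$. If $\sigma>1$, Hölder's inequality with $p=\sigma^{-2}$ gives
$$\int h^2\phi_{\sigma^2}\le C\Big(\int h^2\phi\Big)^p\Big(\int h^2\Big)^{1-p}\le n^{1+\alpha(1-p)+o(1)}.$$
The harmonic function $\alpha(1-\operatorname{Re}(1/s))$ is admissible, because $\operatorname{Re}(1/s)$ is positive on $\mathbb H$ and exceeds $\frac12$ on $D$. Hence $\alpha(1-p)\le W_\alpha(\sigma^2)$.

In both cases, then, $\operatorname{Var}_1\bar h\le n^{\theta+o(1)}$. By Chebyshev's inequality, $T(\eta)\ge(\bar h)^2/\|h\|_\eta^2\ge n^\theta$ with probability tending to 1.

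*Near one.* Take $h=\psi_2$, which is bounded. Then $\|h\|_\eta\le C(\eta+n^{-1/2})$ and
$$\bar h=\varepsilon\int h\phi_{\sigma^2}+O_P(\eta+n^{-1/2}).$$
By (5), the first term has exact order $n^{-\beta-\gamma}$. This exceeds $\eta+n^{-1/2}$ by a positive power of $n$. ∎

When $\sigma>1$, some restriction on the null shifts is indispensable, since the alternative is itself a location mixture. When $\sigma<1$, none is needed. Let
$$\hat\eta=\Big(1-\frac{\sqrt2}n\sum_ie^{-X_i^2/2}\Big)_++\frac{\log n}{\sqrt n}.$$

**Proposition 3.** *The test that rejects when $T(\hat\eta)>\log^5n$ has Type I error tending to 0 uniformly over all distributions $G$. If $\sigma<1$ and either condition of Proposition 2 holds, its power tends to 1 uniformly over $G\in\mathcal G(n^{-\alpha})$.*

*Proof.* The function $T$ is nonincreasing, and $T(a\eta)\ge T(\eta)/a^2$ for $a\ge1$. Under $f_{G,\varepsilon}$, the bounded variable $1-\sqrt2e^{-X^2/2}$ has mean
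$$(1-\varepsilon)\kappa(G)+\varepsilon\Big(1-\sqrt{2/(1+\sigma^2)}\Big).$$
Under the null, it follows that $\hat\eta\ge\kappa(G)+1/n$ with probability tending to 1, uniformly in $G$. The first claim follows from Lemma 4 applied at $\kappa(G)+1/n$.

Under the alternative with $\sigma<1$, the mean above is at most $n^{-\alpha}$. Let $\alpha'=\min(\alpha,\frac12)$. With probability tending to 1, we have $\hat\eta\le3n^{-\alpha'}\log n$, and hence $T(\hat\eta)\ge T(n^{-\alpha'})/(3\log n)^2$. Now $G\in\mathcal G(n^{-\alpha'})$. Also $W_{\alpha'}(\sigma^2)=W_\alpha(\sigma^2)$, because $W_\alpha=\frac12$ on $D$ whenever $\alpha\ge\frac12$. The proof of Proposition 2 therefore gives $T(n^{-\alpha'})\ge n^c$ with probability tending to 1. ∎

## 4 Some properties of the detection boundary

The map $s\mapsto2/s$ preserves $\mathbb H$ and exchanges $D$ and $R$. Comparing the constraints (2) for $\alpha$ and $1-\alpha$ proves the symmetry (3).

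For $\Lambda\ge1$, let $B_\Lambda$ be the largest subharmonic function on $\{\operatorname{Re}\tau<1\}$ that is at most $\Lambda$ everywhere, at most 1 on $\{|\tau|<1\}$, and at most 0 on $\{\operatorname{Re}\tau<0\}$. Put $\tau=1-s$ if $\alpha<\frac12$, and $\tau=1-2/s$ if $\alpha>\frac12$. In either case, a change of variables in (2) gives
$$W_\alpha(s)=\min(\alpha,\tfrac12)+|\alpha-\tfrac12|\,B_\Lambda(\tau),\qquad\Lambda=\frac{\max(\alpha,1-\alpha)}{|2\alpha-1|}.\tag{9}$$
By Lemma 1, $B_\Lambda$ is continuous and nonnegative, and it vanishes for $\operatorname{Re}\tau\le0$. This gives the table in the introduction.

It remains to identify $B_\Lambda$ in the strip $S=\{0<\operatorname{Re}\tau<1\}$. For $0\le\varphi\le\pi/2$, let $\Gamma_\varphi=\{e^{it}:|t|\le\varphi\}$. Run a planar Brownian motion from $\tau\in S$ until it first meets $\partial S\cup\Gamma_\varphi$. Let $p_\varphi(\tau)$ be the probability that it stops on $\Gamma_\varphi$, and $p'_\varphi(\tau)$ the probability that it stops on the right edge of $S$.

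**Proposition 4.** *For $0<\tau<1$,*
$$B_\Lambda(\tau)=\min_{0\le\varphi\le\pi/2}\big\{p_\varphi(\tau)+\Lambda\,p'_\varphi(\tau)\big\}.\tag{10}$$
*As a function of $\Lambda$, this is concave and strictly increasing. It equals $\tau$ at $\Lambda=1$ and tends to $\frac4\pi\arctan\tau$ as $\Lambda\to\infty$.*

*Proof.* Write $B=B_\Lambda$ and $U_\varphi=p_\varphi+\Lambda p'_\varphi$. Call a function a competitor if it is subharmonic and satisfies the three constraints defining $B$.

*Upper bounds.* Let $\tau_0\ne1$ lie on the right edge of $S$. For large $C$, the function $(\Lambda-C\operatorname{Re}\sqrt{\tau_0-\tau})_+$ is a competitor, so $B(\tau)\to\Lambda$ as $\tau\to\tau_0$. Setting $B=\Lambda$ for $\operatorname{Re}\tau\ge1$ thus makes $B$ continuous on $\mathbb C\setminus\{1\}$.

Brownian motion does not hit points, so optional stopping gives $B\le U_\varphi$ for every $\varphi$. Two cases are explicit. We have $U_0=\Lambda\operatorname{Re}\tau$ on $S$, and $U_{\pi/2}=\frac4\pi\operatorname{Re}\arctan\tau$ on the half-disc $S\cap\{|\tau|<1\}$. In particular, $B<1$ on this half-disc.

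*Equality for some $\varphi$.* Let $J=\{\tau\in S:|\tau|=1,\ B(\tau)=1\}$. Replacing $B$ by its Poisson integral on a small disc around a point of $S\setminus J$ produces a competitor. Hence $B$ is harmonic on $S\setminus J$. We show that $J\cup\{1\}$ is an arc by a polarization argument (see [6] for this technique).

Take a line through 0 that avoids 1. Let $H$ be the open half-plane on the side of 1, and let $\tau^*$ be the reflection of $\tau$ in the line. For $\tau\in H$, we have $|\tau^*|=|\tau|$ and $\operatorname{Re}\tau^*<\operatorname{Re}\tau$. Put $d(\tau)=B(\tau^*)-B(\tau)$ on $H\setminus\{1\}$.

Suppose that $d(\tau)>0$. Then $B(\tau^*)>0$ and $B(\tau)<\Lambda$, so both points lie in $S$. Moreover $\tau\notin J$, since otherwise $B(\tau^*)\le1=B(\tau)$. Thus $d$ is subharmonic near $\tau$. It follows that $d_+$ is bounded and subharmonic on $H\setminus\{1\}$, with boundary value 0 on the line. The extended maximum principle [19, Theorem 3.6.9] allows the exceptional boundary points $1$ and $\infty$, and gives $d_+=0$.

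Therefore $B(e^{it})$ is nonincreasing in $t\in(0,\pi)$. It is even in $t$ by symmetry, and $B(i)=0$. Hence $J\cup\{1\}=\Gamma_\varphi$ for some $\varphi<\pi/2$. For this $\varphi$, optional stopping gives $B=U_\varphi$, which proves (10).

*Dependence on $\Lambda$.* By (10), $B_\Lambda(\tau)$ is concave and nondecreasing in $\Lambda$. The competitor $(\operatorname{Re}\tau)_+$ and the bound $B\le U_0$ give $B_1(\tau)=\tau$. We also have the strict inequality $B_\Lambda(\tau)<\frac4\pi\arctan\tau$. Otherwise the maximum principle would force $B=U_{\pi/2}$ on the half-disc, contradicting the continuity of $B$ at $i$.

To find the limit, let $F(z)=P(z)e^{\delta z^2}$, where $P$ is a Taylor polynomial of $\frac4\pi\arctan(\rho z)$. Choose $\rho<1$ close to 1, then the degree of $P$ large, and then $\delta>0$ small. We obtain $\operatorname{Re}F\le1$ on the closed unit disc, with $F(\tau)$ as close to $\frac4\pi\arctan\tau$ as desired. The function $F$ is bounded on $S$. It is odd with real coefficients, so $\operatorname{Re}F=0$ on the imaginary axis. Hence $(\operatorname{Re}F)_+$ on $S$, extended by 0 to the left, is a competitor for all large $\Lambda$. This identifies the limit. Finally, a concave nondecreasing function that never reaches its limit is strictly increasing. ∎

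**Remark.** Replacing $B_\Lambda(\tau)$ by $\tau$ in (9) gives what the usual comparison of means and standard errors yields at a single frequency or threshold $t=\sqrt{2q\log n}$.

- Let $\alpha<\frac12$ and $\sigma<1$. The contamination moves the average of $\cos(tX_i)$ by about $n^{-\beta-q\sigma^2}$. This must dominate the bias $n^{-\alpha-q}$ due to the shifts and the standard error $n^{-1/2}$. The best choice is $q=\frac12-\alpha$, which requires $\beta<\alpha+(\frac12-\alpha)(1-\sigma^2)$.
- Let $\alpha>\frac12$ and $\sigma^2>2$. For the proportion of the $|X_i|$ that exceed $t$, the corresponding requirement is $\beta+q/\sigma^2<\min(\alpha,\frac{1+q}2)$. The best choice is $q=2\alpha-1$, which requires $\beta<\frac12+(\alpha-\frac12)(1-2/\sigma^2)$.

By Proposition 4, these calculations give the true boundary only at $\alpha=0$ and $\alpha=1$. For every other $\alpha$ in these ranges, the Hermite test detects a contamination proportion that is smaller by a power of $n$.

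All the boundaries above are at the level of exponents. We have not studied the behavior on the boundary itself, and we have no closed form for the minimizing angle in (10).
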